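\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mr}[1]{\mathrm{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}

\title{Robust Welfare Without a Duality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of Adjaho and Christensen's formula for the worst-case welfare of a treatment policy when outcomes and characteristics can both shift within a Wasserstein neighborhood. A little noise in the adversary's choices makes its spending continuous in the price of transport. The lowest affordable price then yields an explicit, nearly worst-case population. No convex analysis or measurable selection theorem is used, and one argument covers both welfare and welfare gain. The same device handles bounded outcomes.
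\end{abstract}

\section{Introduction}

A treatment policy chosen with data from one population is often applied to another. \citet{AC} propose to judge a policy by its lowest welfare over a Wasserstein neighborhood of the experimental population. Their main result (their Proposition~4.1) reduces this minimization over distributions to a maximization over one number. The resulting formula involves only potential outcomes and each individual's distance to the boundary of the treatment region. It underlies their analysis of heterogeneity, their estimators, and their application.

They prove the formula by computing a Lagrangian dual and citing \citet[Theorem~1]{GK} for the absence of a duality gap. The citation supplies the hard half of the result: that some population in the neighborhood is nearly as bad as the formula says.

This note constructs such a population directly. At a given price of transport, an adversary (``nature'') moves an individual across the boundary when the harm done exceeds the charge for the trip. One would like to set the price so that nature exhausts its budget. Two things get in the way. Spending can jump as the price varies, and the other side of the boundary need not contain a nearest point. We therefore let nature move someone only when its profit exceeds a small random threshold, and we set aside a small allowance for overshooting. Spending is then continuous in the price, and the rest is accounting.

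Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} states the result and explains the construction. The complete proof is in Appendix~\ref{ax:proofs}. Appendices~\ref{ax:bounded} and~\ref{ax:proofs.2} cover the extensions to bounded outcomes (their Propositions~B.4 and~B.5).

\paragraph{Related Literature.}
Duality for Wasserstein neighborhoods of a general distribution was proved by \citet{BM}, using Fenchel duality and approximation by compact sets, and by \citet{GK}, who build nearly worst-case distributions from the first-order conditions of the dual. Our proof shares the constructive aim of the latter, but never optimizes or differentiates the dual.

The simplest earlier route we know replaces \citet{GK} with \citet{ZYG}, whose proof is the one adopted in the survey of \citet[Theorem~4.18]{KSW}. That route has four parts. One shows that the worst-case value is convex in the radius. One recovers it from its Legendre transform by the biconjugation theorem. One justifies exchanging an infimum with an expectation, a matter of measurable projection and selection that \citet{ZYG} treat in separate propositions. Finally, one solves the inner problem for each criterion and each range of the multiplier, as \citet{AC} do. Our proof of the main result dispenses with the first three parts and replaces the fourth by a single inequality. Its only tools are dominated convergence and the intermediate value theorem. The saving comes from the structure of the policy problem, and we do not reprove the general duality theorem.

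The ingredients have precedents. The description of nature as having two ways to spend its budget is the intuition \citet{AC} offer for their formula. Certifying an allocation by a price goes back to \citet{NP} and \citet{Everett}; \citet{CFS} use it to compute worst cases around empirical distributions. For the worst-case probability of an event, threshold rules in the distance to the event appear in \citet[Section~2.4]{BM}, \citet{CKW}, and \citet{HW}. Smoothing best responses by perturbing payoffs is an idea of \citet{Harsanyi}, and uniform noise is used to calibrate threshold rules in statistics \citep[e.g.,][]{ZDH}. Sending vanishing mass to infinity appears in \citet{MEK}. Our contribution is to combine these ideas into a direct proof.

\section{Neighborhoods and Criteria}\label{sec:setup}

An individual is described by $Z=(X,Y)$, with characteristics $X\in\mc X$ and potential outcomes $Y=(Y_0,Y_1)\in\mc Y^2$. Here $\mc X$ is a subset of a separable normed space, such as $\mathbb R^d$, and $\mc Y\subseteq\mathbb R$. Under the experimental distribution $P$, both outcomes are integrable. Write $\Delta=Y_1-Y_0$. Until Appendix~\ref{ax:bounded} we assume $\inf\mc Y=-\infty$ and $\sup\mc Y=+\infty$; the set $\mc Y$ need not be an interval.

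A \emph{shift} is a random element $\tilde Z=(\tilde X,\tilde Y)$ of $\mc X\times\mc Y^2$ defined jointly with $Z\sim P$. Its \emph{cost} is $\E[d(Z,\tilde Z)]$, where
\[
 d(z,\tilde z)=|y_0-\tilde y_0|+|y_1-\tilde y_1|+\|x-\tilde x\|.
\]
The Wasserstein distance $d_W(P,Q)$ is the infimum of the costs of shifts with law $Q$. Fix $\varepsilon>0$ and let $\mc Q=\{Q:d_W(P,Q)\le\varepsilon\}$.

A \emph{policy} is a Borel map $\tau:\mc X\to\{0,1\}$. Its welfare and welfare gain, and their robust versions, are
\begin{align*}
 \mr W(\tau;Q)&=\E_Q[Y_{\tau(X)}], & \mr{RW}(\tau;P)&=\inf_{Q\in\mc Q}\mr W(\tau;Q),\\
 \mr{WG}(\tau;Q)&=\E_Q[\Delta\,\tau(X)], & \mr{RWG}(\tau;P)&=\inf_{Q\in\mc Q}\mr{WG}(\tau;Q).
\end{align*}
For $a=0,1$, let $h_a(x)=\inf\{\|x-\tilde x\|:\tau(\tilde x)=a\}$. This function is Lipschitz if the region $\{\tau=a\}$ is nonempty, and is $+\infty$ otherwise. We write $v_+=\max\{v,0\}$ and $\E[V;A]=\E[V\,\mathbb I_A]$, with $0\times\infty=0$.

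\section{Joint Shifts in Outcomes and Characteristics}\label{sec:main}

\subsection{The Robust Criteria}

\begin{proposition}[Adjaho and Christensen]\label{prop:main}
Let $\E_P[\|X\|]<\infty$. Every policy $\tau$ satisfies
\begin{equation}\label{eq:main}
 \mr{RW}(\tau;P)=\sup_{\eta\ge1}\Big\{\E_P\big[\min\{Y_0+\eta h_0(X),\,Y_1+\eta h_1(X)\}\big]-\eta\varepsilon\Big\}.
\end{equation}
If $\tau\not\equiv0$, then $\mr{RWG}(\tau;P)=\mr{RW}(\tau;P)-\E_P[Y_0]$. If $\tau\equiv0$, then $\mr{RWG}(\tau;P)=\mr{WG}(\tau;P)=0$.
\end{proposition}

It helps to restate the result in terms of welfare lost. Let
\[
 G=(2\tau(X)-1)\Delta,\qquad H=h_{1-\tau(X)}(X).
\]
Thus $G$ is what an individual loses if her treatment status is reversed, and $H$ is her distance to the region where it is reversed. Since $h_{\tau(X)}(X)=0$, the minimum in (\ref{eq:main}) equals $Y_{\tau(X)}-(G-\eta H)_+$. Define
\begin{equation}\label{eq:L}
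 L=\inf_{\eta\ge1}\big\{\eta\varepsilon+\E[(G-\eta H)_+]\big\}.
\end{equation}
The claim about welfare gain when $\tau\equiv0$ is immediate, and $\mr{WG}(\tau;P)=\mr W(\tau;P)-\E_P[Y_0]$. So Proposition~\ref{prop:main} amounts to
\begin{equation}\label{eq:loss}
 \begin{aligned}
 \mr{RW}(\tau;P)&=\mr W(\tau;P)-L &&\text{for all }\tau,\\
 \mr{RWG}(\tau;P)&=\mr{WG}(\tau;P)-L &&\text{for }\tau\not\equiv0.
 \end{aligned}
\end{equation}

A pointwise inequality shows that no $Q\in\mc Q$ causes a loss above $L$. To cause a loss close to $L$, nature draws a small uniform threshold $\xi$ for each individual and moves those with $G-\eta H>\xi$ across the boundary. It uses the lowest price $\eta\ge1$ at which it can afford to do so. Any remaining budget goes to lowering outcomes, which yields one unit of loss per unit of cost. By continuity, budget remains only when $\eta=1$. This is exactly when (\ref{eq:L}) also values a unit of budget at one.

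\subsection{Discussion}

\begin{remark}\normalfont
To see what the noise does, let $P$ be a point mass with $G=2$ and $H=1$, and let $\varepsilon=1/2$. Without noise, nature spends $1$ at prices below $2$ and nothing at other prices, so no price exhausts the budget. With noise, spending falls continuously from $1$ to $0$ as the price rises to $2$. The construction then moves about half of the mass and causes a loss close to $L=1$. Atoms and ties need no separate treatment.
\end{remark}

\begin{remark}\normalfont
The two criteria lose the same amount because reversing an individual's treatment lowers both by $G$. The condition $\tau\not\equiv0$ is used once: to lower welfare gain through outcomes, nature needs some value of $x$ at which people are treated. That value need not lie in the support of $P$.
\end{remark}

\section{Conclusion}

The robust welfare formula of \citet{AC} follows from one inequality and one explicit shift. Randomizing nature's threshold makes the appropriate price available by continuity, for any experimental distribution and any Borel treatment region.

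\appendix

\section{Proofs}\label{ax:proofs}

We treat the two criteria together. Each has the form $\E_Q[f(Z)]$ with payoff $f(x,y)=u_{\tau(x)}(y)$, where
\[
 (u_0(y),u_1(y))=
 \begin{cases}
 (y_0,\,y_1)&\text{for welfare},\\
 (0,\,y_1-y_0)&\text{for welfare gain}.
 \end{cases}
\]
In both cases $u_{\tau(X)}(Y)-u_{1-\tau(X)}(Y)=G$, and each $u_a$ is $1$-Lipschitz for the $\ell^1$ norm.

\bigskip

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By (\ref{eq:loss}), we must show that $\inf_{Q\in\mc Q}\E_Q[f]=\E_P[f]-L$, where $\tau\not\equiv0$ in the case of welfare gain.

\medskip
\underline{Step 1: The loss is at most $L$.}
Take $\eta\ge1$ and a shift $\tilde Z$, and put $a=\tau(\tilde X)$. If $a=\tau(X)$, then $f(Z)-u_a(Y)=0$. Otherwise $f(Z)-u_a(Y)=G$ and $\|X-\tilde X\|\ge H$. Either way, $f(Z)-u_a(Y)\le(G-\eta H)_++\eta\|X-\tilde X\|$. Adding $u_a(Y)-u_a(\tilde Y)\le\eta\|Y-\tilde Y\|_1$ gives
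\[
 f(Z)-f(\tilde Z)\le(G-\eta H)_++\eta\,d(Z,\tilde Z).
\]
Take expectations, then the infimum over shifts with law $Q\in\mc Q$, then the infimum over $\eta$. This gives $\E_P[f]-\E_Q[f]\le L$.

\medskip
\underline{Step 2: Choosing the price.}
Fix $\delta>0$, and let $\xi$ be uniform on $(0,\delta)$ and independent of $Z$. For $t\ge1$, set
\[
 A_t=\{G-tH>\xi\},\qquad c(t)=\E[H;A_t]+\delta/t.
\]
On $A_t$ we have $H\le|G|/t$, so $c(t)\to0$ as $t\to\infty$. For each $t$ the event $\{G-tH=\xi\}$ is null, so $c$ is continuous by dominated convergence. Let $\eta$ be the smallest $t\ge1$ with $c(t)\le\varepsilon$, and put $A=A_\eta$ and $s=\varepsilon-c(\eta)\ge0$. By continuity, $s=0$ unless $\eta=1$. Hence $\eta s=s$, that is, $\eta\varepsilon=\eta\E[H;A]+\delta+s$. Since $(G-\eta H)_+\le\delta$ off $A$,
\begin{equation}\label{eq:account}
 L\le\eta\varepsilon+\E[G-\eta H;A]+\delta=\E[G;A]+s+2\delta.
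\end{equation}

\medskip
\underline{Step 3: Moving characteristics.}
Fix a dense sequence in each nonempty region $\{\tau=a\}$. On $A$, where $H$ is finite, let $X'$ be the first point of the sequence for $\{\tau=1-\tau(X)\}$ with $\|X-X'\|<H+\delta/\eta$. Off $A$, let $X'=X$. Then $Z'=(X',Y)$ is measurable, and
\[
 \E[f(Z')]=\E_P[f]-\E[G;A],\qquad \E[d(Z,Z')]<c(\eta)=\varepsilon-s.
\]

\medskip
\underline{Step 4: Spending the remainder.}
Fix $x^*\in\mc X$, with $\tau(x^*)=1$ in the case of welfare gain. Let $z_n$ have characteristics $x^*$, outcome $y_{\tau(x^*)}=-r_n\in\mc Y$ with $r_n\to\infty$, and the other outcome fixed. Since $X$ and $Y$ have finite first moments,
\[
 f(z_n)=-r_n+O(1),\qquad \E[d(Z,z_n)]=r_n+O(1).
\]
For large $n$, replace $Z'$ by $z_n$ on an independent event of probability $s/r_n$. The cost of this shift tends to $\E[d(Z,Z')]+s<\varepsilon$, so its law is eventually in $\mc Q$. Its expected payoff tends to $\E[f(Z')]-s$. Therefore, by (\ref{eq:account}),
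\[
 \inf_{Q\in\mc Q}\E_Q[f]\le\E_P[f]-\E[G;A]-s\le\E_P[f]-L+2\delta.
\]
Let $\delta\downarrow0$.
\end{proof}

\section{Bounded Outcomes}\label{ax:bounded}

Now let $\mc Y$ be any nonempty subset of $\mathbb R$, with $\underline Y=\inf\mc Y$ and $\overline Y=\sup\mc Y$. Nature may run out of room to lower outcomes, so prices below one become relevant. The next statement combines Propositions~B.4 and~B.5 of \citet{AC}, written in terms of $L$.

\begin{proposition}[Adjaho and Christensen]\label{prop:bounded}
Let $\E_P[\|X\|]<\infty$. Every policy $\tau$ satisfies
\[
 \mr{RW}(\tau;P)=\max\{\mr W(\tau;P)-L,\ \underline Y\}.
\]
If $\tau\not\equiv0$, then $\mr{RWG}(\tau;P)=\max\{\mr{WG}(\tau;P)-L,\ B\}$, where
\[
 B=\sup_{0\le\eta<1}\Big\{\E_P\big[\min\{\eta h_0(X),\,(1-\eta)(\underline Y-\overline Y)+\eta\Delta+\eta h_1(X)\}\big]-\eta\varepsilon\Big\}.
\]
If $\tau\equiv0$, then $\mr{RWG}(\tau;P)=\mr{WG}(\tau;P)=0$.
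\end{proposition}

\section{Proof for Bounded Outcomes}\label{ax:proofs.2}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
The last claim is immediate. For the others, let $\ell_a=\inf_{\mc Y^2}u_a$. Thus $(\ell_0,\ell_1)$ is $(\underline Y,\underline Y)$ for welfare and $(0,\underline Y-\overline Y)$ for welfare gain.

\medskip
\underline{Case 1: $\ell_1=-\infty$.}
The second entry of the maximum is $-\infty$, so the claim is (\ref{eq:loss}). Appendix~\ref{ax:proofs} used unboundedness only in Step~4, and only through $\underline Y=-\infty$. For welfare gain with $\overline Y=+\infty$, take instead $y_0=r_n$ and $y_1$ fixed in that step.

\medskip
\underline{Case 2: $\ell_1>-\infty$.}
Give nature at most four options $j=(a,b)$ for each individual. It places her in a nonempty region $\{\tau=a\}$, and either keeps her outcomes ($b=0$) or lowers her payoff to $\ell_a$ ($b=1$). The nominal payoff and cost of option $j$ are the integrable random variables
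\[
 w_j=(1-b)u_a(Y)+b\ell_a,\qquad k_j=h_a(X)+b\,(u_a(Y)-\ell_a).
\]
For $\eta\ge0$, let $\Phi(\eta)=\E[\min_j(w_j+\eta k_j)]-\eta\varepsilon$. The minimum is attained with $b=0$ when $\eta\ge1$, so $\sup_{\eta\ge1}\Phi(\eta)=\E_P[f]-L$. It is attained with $b=1$ when $\eta\le1$. For welfare gain this gives $\sup_{0\le\eta<1}\Phi(\eta)=B$. For welfare it shows that $\Phi$ is affine on $[0,1]$, with $\Phi(0)=\underline Y$. So in both cases we must show that $\inf_{Q\in\mc Q}\E_Q[f]=\sup_{\eta\ge0}\Phi(\eta)$.

For any shift, put $a=\tau(\tilde X)$ and $v=u_a(\tilde Y)\ge\ell_a$. Then
\[
 f(\tilde Z)+\eta\,d(Z,\tilde Z)\ge v+\eta|u_a(Y)-v|+\eta h_a(X)\ge\min_j(w_j+\eta k_j),
\]
because the middle expression is affine in $v$ on $[\ell_a,u_a(Y)]$ and increasing beyond it. As in Step~1, it follows that $\E_Q[f]\ge\Phi(\eta)$ for all $Q\in\mc Q$ and $\eta\ge0$.

For the reverse inequality, fix $\delta>0$ and let the $\xi_j$ be uniform on $(0,\delta)$, independent of each other and of $Z$. For $t>0$, let $J(t)$ be the first option, in a fixed order, that minimizes $w_j+tk_j+\xi_j$. Set $c(t)=\E[k_{J(t)}]+\delta/t$. For each $t$, almost surely the minimizer is unique and hence constant near $t$. So $c$ is continuous by dominated convergence. Comparison with the costless option $(\tau(X),0)$ gives $tk_{J(t)}\le f(Z)-\min_a\ell_a+\delta$, so $c(t)\to0$ as $t\to\infty$. Also $c(t)\to\infty$ as $t\downarrow0$. Choose $\eta$ with $c(\eta)=\varepsilon$ and write $J=J(\eta)=(a,b)$. Then
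\[
 \E[w_J]\le\E\big[\min_j(w_j+\eta k_j)\big]+\delta-\eta\E[k_J]=\Phi(\eta)+2\delta.
\]

It remains to carry out option $J$. As in Step~3, move $X$ to the first point of the dense sequence for $\{\tau=a\}$ within distance $h_a(X)+\delta/\eta$. If $b=1$, also change outcomes as follows, where $y_-\in\mc Y$ is within $\delta$ of $\underline Y$ and, for welfare gain, $y_+\in\mc Y$ is within $\delta$ of $\overline Y$. For welfare, replace $Y_a$ by $\min\{Y_a,y_-\}$. For welfare gain, replace $Y$ by $(\max\{Y_0,y_+\},\min\{Y_1,y_-\})$ if $a=1$, and leave it unchanged if $a=0$. These changes move $Y$ by at most $u_a(Y)-\ell_a$ in the $\ell^1$ norm and leave a payoff of at most $\ell_a+2\delta$.

The resulting shift costs at most $c(\eta)=\varepsilon$, and its expected payoff is at most $\E[w_J]+2\delta\le\sup_{t\ge0}\Phi(t)+4\delta$. Let $\delta\downarrow0$.
\end{proof}

\end{document}
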